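\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Shared Representations under Arbitrary Client Participation:\\
Near-Optimal Guarantees for FedRep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
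\maketitle

\begin{abstract}
FedRep learns a $k$-dimensional representation of $d$-dimensional data by
alternating between fitting local heads and taking a shared gradient step.
Collins, Hassani, Mokhtari and Shakkottai proved that it converges linearly in
the linear setting, provided that it starts well, that every possible cohort of
clients is diverse, and that each round uses $\Omega(\kappa^4k^2d)$ samples,
where $\kappa$ is a condition number. We show that the same updates need much
less. Under the original sub-gaussian design, the batch size can be independent
of $d$ and $\kappa$, one client per round suffices, and the rate after a burn-in
does not depend on the initial angle. Even if an adaptive adversary selects the
clients, their cumulative error has a bound that does not grow with the number
of rounds. Under Gaussian design, one spare column in the representation makes
these guarantees hold from a random start, with batches of $O(k)$ samples. If
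the clients are diverse on average, with parameter $\lambda$, FedRep then needs
$\widetilde O(kd/\lambda)$ samples in total. In the original setting this is at
most $\widetilde O(\kappa^2kd)$, in place of $\widetilde O(\kappa^6k^2d)$. Both
guarantees from a random start are optimal among all methods up to logarithmic
factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A client that holds a few high-dimensional samples cannot learn a good model
alone. It can, however, fit a small model on top of features that many clients
have learned together. The FedRep algorithm of \citet{collins2021} organizes
this division of labor. In each round, a cohort of $s$ clients fit their own
heads on $m$ samples each, and then move the shared representation by a gradient
step. The main theorem of that paper concerns linear regressors lying in a common
$k$-dimensional subspace of $\R^d$. It states that, with high probability,
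\begin{equation}\label{eq:old}
m\gtrsim\frac{\kappa^4}{E_0^2}\Big(\frac{k^2d}{s}+k^3\log s\Big)
\quad\Longrightarrow\quad
\dist(B^T,B^*)\le\big(1-\eta E_0\bar\sigma_{\min}^2/2\big)^{T/2}\dist(B^0,B^*)
\end{equation}
for step sizes $\eta\le1/(4\bar\sigma_{\max}^2)$. Here $E_0=1-\dist^2(B^0,B^*)$,
the numbers $\bar\sigma^2_{\min}$ and $\bar\sigma^2_{\max}$ are the extreme
eigenvalues of the second moment of the heads over \emph{all} cohorts, and
$\kappa=\bar\sigma_{\max}/\bar\sigma_{\min}$.

This theorem asks each round to make progress in every direction of the
subspace. Each cohort must therefore span the subspace, and must hold more
samples than the subspace has parameters. A federated server usually has no such
control: it works with whichever devices are online, and these may be few and
alike. We are led to ask:
\begin{quote}
``\emph{Does FedRep still use its samples efficiently when the cohorts are
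small, unrepresentative, or chosen by an adversary?}''
\end{quote}
We prove that it does. In place of the largest principal angle, we follow a
log-determinant of the overlap between the learned and true subspaces. Any cohort
decreases this potential in proportion to its own error, so progress adds up
across rounds regardless of who takes part.

\medskip\noindent\textbf{Main Contributions.} We leave the updates of FedRep
unchanged. Table~\ref{tab} compares the guarantees.
\begin{itemize}
\item[(i)] \textbf{Sub-gaussian design.} Theorem~\ref{thm:sub} removes $d$ and
$\kappa$ from the batch size in \eqref{eq:old}, removes $E_0$ from the rate after
a burn-in, and asks for diversity only on average. With no diversity at all, it
bounds the cumulative error of the participating clients.
\item[(ii)] \textbf{Global convergence with a spare column.}
Theorem~\ref{thm:gauss} gives both guarantees from a random start, when the design
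is Gaussian and the learned representation has any width $p\ge k+1$. It applies to
every batch size $m\ge p+2$.
\item[(iii)] \textbf{Optimality.} Proposition~\ref{prop:lb} shows that, for
$m\ge2p$, the resulting total sample size and cumulative error cannot be improved
by more than logarithmic factors.
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Guarantees for alternating minimization-descent, without logarithmic
factors. Totals show the leading term in $d$. In the setting of
\eqref{eq:old}, $1/\lambda\le\kappa^2$. The totals in rows 1 and 3 exclude the cost
of the warm start; the total in row 2 includes it.}\label{tab}
\smallskip
\begin{tabular}{llllll}
\toprule
& Design & Start & Cohorts & Batch size $m$ & Total\\
\midrule
\citet{collins2021} & sub-gaussian & $E_0\gtrsim1$ & each diverse
 & $\kappa^4(k^2d/s+k^3)$ & $\kappa^6k^2d$\\
\citet{vaswani2024} & Gaussian & spectral & all $n$ clients
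 & $\kappa^2kd/(\lambda n)+k$ & $\kappa^6k^2d/\lambda$\\
Theorem~\ref{thm:sub} & sub-gaussian & $E_0\gtrsim1$ & diverse on average
 & $k^2$ & $kd/\lambda$\\
Theorem~\ref{thm:gauss}, $p=k+1$ & Gaussian & random & diverse on average
 & $k$ & $kd/\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work.}\label{sec:rw}

\textbf{Linear representation learning.} \citet{tripuraneni2021} analyzed the
method of moments for this model, and \citet{thekumparampil2021} analyzed
alternating methods started from it. \citet{nayer2023} studied the same
minimization-descent scheme as FedRep, under the name AltGDmin.
\citet{vaswani2024} sharpened their bound. Her analysis is the closest to ours in
its conclusions. It uses all clients in each round, separate batches for the head
and the gradient, and a start within distance $O(1/(\sqrt k\kappa^2))$.
\citet{zhang2024} allow non-isotropic data when $m\gtrsim d$. \citet{ding2026}
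obtain near-optimal error from a random start with a two-phase gradient method.
They assume that each client's design is nearly an isometry on $\R^d$, which forces
$m\ge d$. For noisy labels, \citet{niu2024} and \citet{cai2026} derive sharp rates
for one-shot spectral estimators. We consider the noiseless problem of
\eqref{eq:old}, where the cost is logarithmic in the accuracy.

\medskip\noindent\textbf{Learning without diversity.} Lifelong learning methods
\citep{balcan2015,cao2022,wang2025} handle arbitrary task sequences by requesting
a larger, dimension-dependent sample when the current representation fails on a
task. In FedRep every visit supplies the same small batch.

\medskip\noindent\textbf{Streaming subspace estimation.} With one client per round,
FedRep is a close relative of GROUSE \citep{balzano2010} and of the matrix
Krasulina method \citep{tang2019}. Our potential is the negative logarithm of the
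determinant similarity that \citet{zhang2016} use for GROUSE, and we split the
fitted head as they do. For compressed data they prove expected improvement near
the truth, and identify a term containing the inverse of the overlap matrix as the
obstacle to a global result. We remove the corresponding term by subharmonicity.
The use of spare columns is familiar from randomized linear algebra
\citep{halko2011}.

\section{Problem Formulation}\label{sec:pf}

There are $n$ clients. A sample of client $i$ is a pair $(x,y)\in\R^d\times\R$
with $y=w_i^{*\top}B^{*\top}x$, where $B^*\in\R^{d\times k}$ is the common
representation and $w_i^*\in\R^k$ is the client's head. In round $t=0,1,\dots$ the
server holds a matrix $B^t\in\R^{d\times p}$ with orthonormal columns, where
$k\le p<d$. \citet{collins2021} take $p=k$.

\medskip\noindent\textbf{Participation.} Let $\F_t$ be the history before round
$t$, including $B^t$. The cohort $\I^t\subseteq[n]$ has size $s\ge1$, written $rn$
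in the original paper. It may depend in any way on $\F_t$, on the ground truth and
on additional randomness. Its members then draw fresh independent batches. Put
\[
\Sigma^t=\frac1s\sum_{i\in\I^t}w_i^*w_i^{*\top},\qquad
L_t=\frac1s\sum_{i\in\I^t}\min_{w\in\R^p}\|B^tw-B^*w_i^*\|^2 .
\]
Thus $L_t$ is the error that the current representation imposes on the current
cohort. Let $\Lambda$ be any deterministic bound on all the $\|\Sigma^t\|$. The
choice $\Lambda=\bar\sigma_{\max}^2$ is always valid. Norms without a subscript
are Euclidean or spectral.

\subsection{Comparison with Worst-Case Diversity}

Suppose that $k\ge2$ and that the clients form $k$ equal groups, whose heads are
$\sqrt k$ times the standard basis vectors. Unless $s>(1-1/k)n$, some cohort
misses a group. Then $\bar\sigma_{\min}=0$ and \eqref{eq:old} says nothing. Yet a
uniformly random cohort of any size has $\E\Sigma^t=I_k$, and this will be enough
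for recovery. If some group never participates, then no method can recover $B^*$.
The clients who do participate can still be served well, and $\sum_tL_t$ measures
how well.

\section{FedRep Algorithm}\label{sec:alg}

We recall the updates in Algorithm 2 of \citet{collins2021}.

\medskip\noindent\textbf{Client Update.} Client $i\in\I^t$ stacks $m$ fresh
samples in $X_i\in\R^{m\times d}$ and $y_i\in\R^m$. Using this one batch for both
steps, it computes
\[
w_i^{t+1}\in\argmin_{w\in\R^p}\|y_i-X_iB^tw\|^2,\qquad
B_i^{t+1}=B^t+\frac\eta mX_i^\top\big(y_i-X_iB^tw_i^{t+1}\big)(w_i^{t+1})^\top .
\]

\noindent\textbf{Server Update.} The next iterate $B^{t+1}$ is the orthonormal
factor in the QR decomposition of $\frac1s\sum_{i\in\I^t}B_i^{t+1}$.

\section{Low-Dimensional Linear Representation}\label{sec:linear}

\subsection{Assumptions}

The first two assumptions are in force throughout. They follow from those of
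\citet{collins2021}.

\begin{assumption}[Sub-gaussian design]\label{as:design}
The covariates are independent, have mean $0$ and covariance $I_d$, and satisfy
$\E e^{v^\top x}\le e^{\|v\|^2/2}$ for all $v\in\R^d$.
\end{assumption}

\begin{assumption}[Client normalization]\label{as:norm}
$B^*$ has orthonormal columns and $\|w_i^*\|\le\sqrt k$ for all $i$.
\end{assumption}

The third is used only in part (b) of each theorem.

\begin{assumption}[Diversity on average]\label{as:div}
For some $\lambda>0$ and all $t$, $\E[\Sigma^t\mid\F_t]\succeq\lambda I_k$.
\end{assumption}

The original diversity assumption implies this one with
$\lambda=\bar\sigma_{\min}^2$. For uniformly random cohorts of any size, it holds
with $\lambda=\lambda_{\min}(\frac1n\sum_iw_i^*w_i^{*\top})$.

\subsection{Analysis}

\begin{definition}
For $B\in\R^{d\times p}$ with orthonormal columns, let
\[
\dist(B,B^*)=\|(I_d-BB^\top)B^*\|,\qquad
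\Phi(B)=-\log\det\big(B^{*\top}BB^\top B^*\big).
\]
\end{definition}

The first quantity is the principal angle distance. Write $\Phi_t=\Phi(B^t)$ and
$E_0=1-\dist^2(B^0,B^*)$. Then $\dist^2(B^t,B^*)\le\Phi_t$ and
$\Phi_0\le k\log(1/E_0)$. In both theorems, $c$ and $C$ are positive absolute
constants.

\begin{theorem}[Sub-gaussian design]\label{thm:sub}
Let $p=k$, $E_0>0$ and $u\ge1$. Suppose that
\begin{equation}\label{eq:cond1}
m\ge\frac{C(k+u)(1+\Phi_0)}{E_0},\qquad
\eta\le\min\Big\{\frac1{4\Lambda},\ \frac{c\,ms}{k(d+u)}\Big\}.
\end{equation}
\begin{itemize}
\item[(a)] For every participation rule and every $T$, with probability at least
$1-4Tse^{-u}$ we have $\Phi_{t+1}\le\Phi_t-\eta L_t$ for all $t<T$. In particular,
$\sum_{t<T}L_t\le\Phi_0/\eta$.
\item[(b)] Under Assumption~\ref{as:div}, for $\rho\in(0,1]$, with probability at
least $1-4Tse^{-u}-\rho$,
\[
\dist(B^t,B^*)\le(1-\eta\lambda/2)^{(t-t_0)/2}\quad\text{for }t_0\le t\le T,
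\qquad t_0=\Big\lceil\frac{\log(11/E_0)}{\eta\lambda}\log\frac{1+\Phi_0}\rho\Big\rceil .
\]
If $\Sigma^t\succeq\lambda I_k$ always holds, one may set $\rho=1$ in $t_0$ and omit
$\rho$ from the failure probability.
\end{itemize}
\end{theorem}

For Gaussian data, a spare column removes the dependence of $m$ on the start.

\begin{theorem}[Global convergence]\label{thm:gauss}
Let the covariates be $\mathcal N(0,I_d)$. Suppose that
\begin{equation}\label{eq:cond2}
p\ge k+1,\qquad m\ge p+2,\qquad
\eta\le\min\Big\{\frac1{4\Lambda},\ \frac{c\,(m-p)s}{kd}\Big\},
\end{equation}
and put $\gamma=\eta(1-p/m)$. Let $B^0$ be any deterministic or random start with
$\bar\Phi=\E\Phi_0<\infty$. A uniformly random start has
$\bar\Phi\le k\log(ed/k)$.
\begin{itemize}
\item[(a)] For every participation rule,
$\E\sum_{t=0}^\infty L_t\le\bar\Phi/\gamma$.
\item[(b)] Under Assumption~\ref{as:div}, for $\rho\in(0,1]$, with probability at
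least $1-\rho$,
\[
\dist(B^t,B^*)\le(1-\gamma\lambda/2)^{(t-t_0)/2}\quad\text{for all }t\ge t_0,
\qquad t_0=\Big\lceil\frac C{\gamma\lambda}\log\frac{ms}{\eta\lambda}\,
\log\frac{1+\bar\Phi}\rho\Big\rceil .
\]
\end{itemize}
\end{theorem}

The following lower bounds apply to any method that computes an orthonormal
$B^t\in\R^{d\times p}$ from the samples of rounds $0,\dots,t-1$.

\begin{proposition}\label{prop:lb}
Let $d\ge5p$, let the covariates be $\mathcal N(0,I_d)$, and let $B^*$ be uniformly
random.
\begin{itemize}
\item[(a)] For $s=1$ and $n\ge k$, there are heads and a deterministic schedule for
which every method has $\E\sum_tL_t\ge k^2d/(10m)$.
\item[(b)] Let $k\ge2$ and $\lambda=kn_0/n$ for an integer $1\le n_0\le n/k$. There
are heads for which uniformly random cohorts satisfy Assumption~\ref{as:div} and
every method has $\E\dist^2(B^T,B^*)\ge1/4$ whenever $Tsm\le2kd/(5\lambda)$.
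\end{itemize}
\end{proposition}

All proofs are in Appendix~\ref{app}. We now discuss what the bounds mean.

\medskip\noindent\textbf{How does Theorem~\ref{thm:sub} relate to the original
theorem?} Suppose that the hypotheses of \eqref{eq:old} hold with a large enough
constant and $s\ge2$. These include $\|w_i^*\|=\sqrt k$, so $\eta\le1/4$. Take
$u=100\min(k^2\log s,d)+\log(4s)$, which gives the same failure probability as the
original theorem. Since $1+\Phi_0\le k/E_0$ and $k+u=O(k^2\log s)$, both parts of
\eqref{eq:cond1} hold. So Theorem~\ref{thm:sub} covers the original regime. It
deletes $E_0$ from the rate, at the price of the additive burn-in $t_0$. It also
covers much smaller batches. For constant $E_0$ it needs only
$m\gtrsim k(k+\log(Ts))$, and for $\Phi_0=O(1)$ only $m\gtrsim k+\log(Ts)$.

\medskip\noindent\textbf{How many samples are used?} Take the largest permitted
step size, with $u$ logarithmic in Theorem~\ref{thm:sub} and $m\ge2p$ in
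Theorem~\ref{thm:gauss}. Accuracy $\epsilon$ is then reached after
\[
T=\widetilde O\Big(\frac\Lambda\lambda+\frac{kd}{\lambda ms}\Big)\ \text{rounds},
\qquad\text{using}\qquad
Tsm=\widetilde O\Big(\frac{kd+\Lambda ms}\lambda\Big)\ \text{samples}.
\]
The hidden factor is $\log(1/\epsilon)$ plus the product of the two logarithms in
$t_0$. As long as $ms\lesssim kd/\Lambda$, larger cohorts give a linear speedup and
the total is $\widetilde O(kd/\lambda)$. This is the order of the lower bound in
Proposition~\ref{prop:lb}(b), including its dependence on $\lambda$.

\medskip\noindent\textbf{What does an arbitrary schedule cost?} Let $s=1$ and
$2p\le m\le d$. The step size $\eta=c(m-p)/(kd)$ is valid for all heads, because
$\Lambda=k$ is a valid bound. From a random start, Theorem~\ref{thm:gauss}(a) gives
\[
\E\sum_{t=0}^\infty L_t=O\Big(\frac{k^2d}m\log\frac{ed}k\Big),
\]
which is within $O(\log(ed/k))$ of Proposition~\ref{prop:lb}(a). The bounds also
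transfer to the fitted models. The average of $\|B^tw_i^{t+1}-B^*w_i^*\|^2$ over the
cohort is at most $2L_t$ on the event of Lemma~\ref{lem:conc}. For Gaussian data its
conditional mean is $\frac{m-1}{m-p-1}L_t$, by Lemma~\ref{lem:law}.

\medskip\noindent\textbf{Remark on initialization.} Like \eqref{eq:old},
Theorem~\ref{thm:sub} is most useful after a spectral warm start
\citep{tripuraneni2021,niu2024}, whose cost is additional. Theorem~\ref{thm:gauss}
needs no such phase. For a deterministic start, $E_0$ affects its part (b) only
through a $\log\log(1/E_0)$ term in the burn-in.

\section{Discussion}

FedRep does not need any single round to be informative about the whole
representation. Small batches from arbitrary clients accumulate, and for Gaussian
data they do so at a nearly optimal rate from a random start. We retain the
noiseless labels, isotropic covariates and fresh batches of the original theorem.
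Our global result uses both Gaussian symmetry and the spare column, and we do not
prove it for $p=k$ or for general sub-gaussian designs. We also do not know whether
the factor $1+\Phi_0$ in \eqref{eq:cond1} or the logarithms in the burn-in are
necessary.

\appendix
\section{Proof of Main Results}\label{app}

\subsection{Preliminaries.}

Replacing $w_i^*$ by $w_i^*/\sqrt k$ and $\eta$ by $k\eta$ leaves the iterates $B^t$
and the products $\eta\Lambda$, $\eta\lambda$, $\eta L_t$ unchanged. Until
Section~\ref{app:lb} we therefore assume $\|w_i^*\|\le1$. Put $h=\eta/s$. The second
step size restriction becomes $h\le cm/(d+u)$ in Theorem~\ref{thm:sub} and
$h\le c(m-p)/d$ in Theorem~\ref{thm:gauss}. We take $c$ sufficiently small. The
other constants in the lemmas are absolute and do not depend on $c$.

Fix a round and number its clients $1,\dots,s$. In
Lemmas~\ref{lem:conc}--\ref{lem:escape} we condition on $\F_t$ and on the cohort. We
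drop the index $t$, mark next-round quantities by $+$, and assume $\Phi<\infty$.
Define
\[
P=I_d-BB^\top,\quad M=B^{*\top}B,\quad S=MM^\top,\quad D=PB^*,\quad
H=h\sum_iw_i^*w_i^{*\top}.
\]
Then $D^\top D=I-S$ and $\|H\|\le1/4$. Let $0<\mu_1\le\dots\le\mu_k\le1$ be the
eigenvalues of $S$, so that $\Phi=\sum_l\log(1/\mu_l)$ and
$\dist^2(B,B^*)=1-\mu_1$. For client $i$ with fitted head $w_i$, put
\[
a_i=M^\top w_i^*,\quad v_i=Dw_i^*,\quad\zeta_i=w_i-a_i,\quad
G_i=\tfrac1mX_i^\top X_i,\quad g_i=G_i(v_i-B\zeta_i).
\]
Note that $B^*w_i^*-Bw_i=v_i-B\zeta_i$. The scaled error of the cohort is
\[
V:=\eta L_t=h\sum_i\|v_i\|^2=\tr\big((I-S)H\big)\le\Phi/4 .
\]
Since $H^2\preceq H/4$, we also have $\|DH\|_F^2\le V/4$.

The server orthonormalizes $B+\Delta$, where $\Delta=h\sum_ig_iw_i^\top$. The normal
equations for $w_i$ say that $B^\top g_i=0$. Hence
\begin{equation}\label{eq:S+}
S_+=\bar M(I_p+\Delta^\top\Delta)^{-1}\bar M^\top,\qquad\bar M=M+D^\top\Delta .
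\end{equation}
The eigenvalues of $(I_p+\Delta^\top\Delta)^{-1}$ lie in $(0,1]$. By interlacing,
compressing this matrix to the row space of $\bar M$ cannot decrease its determinant.
Since $\log\det(I_p+\Delta^\top\Delta)\le\|\Delta\|_F^2$, we get
\begin{equation}\label{eq:Phi+}
\Phi_+\le-\log\det(\bar M\bar M^\top)+\|\Delta\|_F^2 .
\end{equation}

We use two elementary inequalities:
\begin{align}
\log\det(I+N)&\ge\tr N-\|N\|_F^2&&\text{for square $N$ with }\|N\|\le1/2,
\label{eq:logdet}\\
\log(1/\mu)&\le(1-\mu)\big(1+\log(1/\mu)\big)&&\text{for }0<\mu\le1.\label{eq:log}
\end{align}
The first follows from the power series and $|\tr N^j|\le\|N\|_F^2\|N\|^{j-2}$. The
second is $\mu\log(1/\mu)\le1-\mu$.

We also use the following facts \citep[Sections 2.7, 2.8, 4.2 and 4.4]{vershynin2018}.
A product of sub-gaussian variables satisfies
$\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. For independent centered $Z_i$ with
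$\psi_1$ norms $b_i$, Bernstein's inequality states that
\[
\Prob\Big(\Big|\sum_iZ_i\Big|>\tau\Big)\le
2\exp\Big(-c_0\min\Big\{\frac{\tau^2}{\sum_ib_i^2},\frac\tau{\max_ib_i}\Big\}\Big).
\]
The unit sphere of a $j$-dimensional space has a $\frac14$-net of at most $9^j$
points. The norm of a linear, bilinear or symmetric quadratic form is at most twice
its largest absolute value on such nets.

Finally, a nonzero polynomial $F$ of degree at most $q$ in Gaussian variables
satisfies $\Prob(|F|\le\tau\|F\|_{L^2})\le Cq\tau^{1/q}$ for all $\tau>0$
\citep[Theorem 8]{carbery2001}. Write $\log_-x=\max(0,-\log x)$. Integrating this
tail gives
\begin{equation}\label{eq:CW}
\E\log_-^2\big(|F|/\|F\|_{L^2}\big)\le Cq^3 .
\end{equation}

\subsection{Auxiliary Lemmas}

We begin with sub-gaussian designs. Let $U$ be the span of the columns of $B$ and
$B^*$, let $P_U$ be its orthogonal projector, and put $f_i=g_i-v_i$.

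\begin{lemma}\label{lem:conc}
Let $p=k$ and $u\ge1$. There is an absolute constant $C_1$ such that, if
$\beta^2:=C_1(k+u)/m\le1$, then with probability at least $1-4se^{-u}$,
\begin{align}
\|\zeta_i\|\le\beta\|v_i\|,\qquad\|P_Uf_i\|&\le\beta\|v_i\|\qquad\text{for all }i,
\label{eq:c1}\\
\Big\|h\sum_if_if_i^\top\Big\|&\le C_1\,\frac{kV+h(d+u)}m,\label{eq:c2}\\
\Big\|h\sum_if_iw_i^{*\top}\Big\|_F^2&\le C_1V\,\frac{k+h(d+u)}m .\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
For unit vectors $y,z$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Prob\big(|y^\top(G_i-I)z|>\tau\big)\le2e^{-c_1m\min(\tau^2,\tau)} .
\end{equation}
As $\dim U\le2k$, a net shows that
$\mathcal E_i=\{\|P_U(G_i-I)P_U\|\le\beta/2\}$ has probability at least $1-e^{-u}$.
On $\mathcal E_i$ we have $B^\top G_iB\succeq I/2$, and $B^\top g_i=0$ gives
\[
\zeta_i=(B^\top G_iB)^{-1}B^\top(G_i-I)v_i,\qquad f_i=P(G_i-I)(v_i-B\zeta_i).
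\]
So $\|\zeta_i\|\le\beta\|v_i\|$, and $v_i-B\zeta_i\in U$ has norm at most
$2\|v_i\|$. Since $P$ and $P_U$ commute, \eqref{eq:c1} follows.

\emph{Truncation.} Let $Y_i=1_{\mathcal E_i}(G_i-I)P_U$. For unit $y\in\R^d$ and
unit $z\in U$, we claim that
\[
\Prob(|y^\top Y_iz|>\tau)\le2e^{-c_1m\tau^2/8}\qquad\text{for all }\tau>0 .
\]
For $\tau\le4$ this follows from \eqref{eq:bern}. For $\tau>4$, Cauchy--Schwarz on
$\mathcal E_i$ gives $|y^\top Y_iz|\le1+(2y^\top G_iy)^{1/2}$. The event in question
thus forces $y^\top(G_i-I)y>\tau^2/8$, and \eqref{eq:bern} applies again. Take a net
in $z$, and then nets in both $y$ and $z$. For a large absolute constant $K$ we obtain
\[
\E\exp\big(4m\|Y_i^\top y\|^2/K\big)\le e^{Kk}\quad(\|y\|\le1),\qquad
\Prob\big(4\|Y_i\|^2>K(d+u)/m\big)\le e^{-u}.
\]
Set $\tilde f_i=f_i$ if $\mathcal E_i$ holds and $4\|Y_i\|^2\le K(d+u)/m$, and set
$\tilde f_i=0$ otherwise. These vectors are independent. With probability at least
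$1-2se^{-u}$, all the $\mathcal E_i$ hold and $\tilde f_i=f_i$ for all $i$. Clients
with $v_i=0$ have $\tilde f_i=0$, so we omit them and assume $V>0$. For the others,
$\|\tilde f_i\|^2\le K\|v_i\|^2(d+u)/m$ and
$|\langle y,\tilde f_i\rangle|\le2\|v_i\|\|Y_i^\top Py\|$. By Jensen's inequality,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{\alpha m\langle y,\tilde f_i\rangle^2}{K\|v_i\|^2}\Big)
\le e^{\alpha Kk}\qquad(\|y\|\le1,\ 0\le\alpha\le1).
\end{equation}

\emph{Operator norm.} Taking $\alpha=\|v_i\|^2$ gives
$\E\exp(\frac mK\sum_i\langle y,\tilde f_i\rangle^2)\le e^{KkV/h}$. By Markov's
inequality and a net, with probability at least $1-e^{-u}$,
\[
\Big\|\sum_i\tilde f_i\tilde f_i^\top\Big\|\le\frac{2K}m\Big(\frac{KkV}h+d\log9+u\Big).
\]
This proves \eqref{eq:c2}.

\emph{Frobenius norm.} We use a self-normalized quadratic form, in the spirit of
\citet{abbasi2011}. Put $\alpha_i=\min(1,\|v_i\|^2/V)$ and
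$b_i=K(\|v_i\|^2+V)/m$. The AM--GM inequality and \eqref{eq:mgf} give
\begin{equation}\label{eq:mgf2}
\E e^{2\langle x,\tilde f_i\rangle}\le\exp\big(b_i\|x\|^2+\alpha_iKk\big)
\qquad(x\in\R^d).
\end{equation}
Let $\sigma=2KV/(hm)$, so that $\sum_ib_iw_i^*w_i^{*\top}\preceq\sigma I$. Define
\[
A_j=\Big(\sigma I+\sum_{i\le j}b_iw_i^*w_i^{*\top}\Big)^{-1},\qquad
Z_j=\sum_{i\le j}\tilde f_iw_i^{*\top},\qquad W_j=\tr(Z_jA_jZ_j^\top).
\]
The Sherman--Morrison formula gives
$A_j+b_jA_jw_j^*w_j^{*\top}A_j\preceq A_{j-1}$. With $x_j=Z_{j-1}A_jw_j^*$, it follows
that
\[
W_j\le W_{j-1}+2\langle x_j,\tilde f_j\rangle-b_j\|x_j\|^2
+\frac{K\|v_j\|^2(d+u)}{m\sigma}.
\]
Apply \eqref{eq:mgf2} to one client at a time and use $\sum_i\alpha_i\le1/h$. This
yields $\E e^{W_s}\le\exp(Kk/h+(d+u)/2)$. Since $\|Z_s\|_F^2\le2\sigma W_s$, with
probability at least $1-e^{-u}$ we have
$h^2\|Z_s\|_F^2\le4KV(Kk+2h(d+u))/m$. This proves \eqref{eq:c3}. The total failure
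probability is at most $(2s+2)e^{-u}$.
\end{proof}

The next three lemmas assume the hypotheses of Theorem~\ref{thm:gauss}. Write
$\ell=m-p\ge2$ and $\vartheta=\ell/m$, so that $\vartheta V=\gamma L_t$ and
$hd/m\le c\vartheta$.

\begin{lemma}\label{lem:law}
Let $A_i=X_iB$. Given $A_i$, the vector $\zeta_i$ is
$\mathcal N(0,\|v_i\|^2(A_i^\top A_i)^{-1})$. Its unconditional law is rotation
invariant, and $\E\|\zeta_i\|^2=p\|v_i\|^2/(\ell-1)$. Moreover
$g_i=\frac1m\sum_{j=1}^\ell z_{ij}z_{ij}^\top v_i$, where the $z_{ij}$ are i.i.d.\
$\mathcal N(0,P)$ and independent of $(A_i,\zeta_i)$. Consequently
\begin{equation}\label{eq:moments}
\E g_i=\vartheta v_i,\qquad
\Cov(g_i)=\frac\ell{m^2}\big(\|v_i\|^2P+v_iv_i^\top\big),\qquad
\E\|\Delta\|_F^2\le\tfrac3{10}\vartheta V .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$. The matrices $A$ and $XP$ are independent, and
$\zeta=(A^\top A)^{-1}A^\top XPv$. This gives the law of $\zeta$. Its second moment
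follows from the inverse Wishart mean $\E(A^\top A)^{-1}=I_p/(\ell-1)$. Let the
columns of $O_A\in\R^{m\times\ell}$ be an orthonormal basis of the complement of the
range of $A$. Then $g=Z^\top Zv/m$, where $Z=O_A^\top X=O_A^\top XP$. Given $A$, the
rows of $Z$ are i.i.d.\ $\mathcal N(0,P)$ and independent of $A^\top XP$. This proves
the representation of $g$, and with it the mean and covariance.

Next, $\E\|w\|^2\le1+p/(\ell-1)\le2m/\ell$ and
$\tr\Cov(g)\le\ell d\|v\|^2/m^2$. By independence,
\[
\E\|gw^\top-\vartheta va^\top\|_F^2
=\tr\Cov(g)\,\E\|w\|^2+\vartheta^2\|v\|^2\,\E\|\zeta\|^2\le4d\|v\|^2/m .
\]
As $\E\Delta=\vartheta DHM$, we get
$\E\|\Delta\|_F^2\le\vartheta^2V/4+4hdV/m\le(\frac14+4c)\vartheta V$.
\end{proof}

The spare column enters through the following lemma. It says that rotation invariant
noise cannot decrease the log-determinant on average, however small the determinant
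is.

\begin{lemma}\label{lem:subharm}
Let $p\ge k+1$, $W\in\R^{k\times p}$ and $x\in\R^k$. If $\zeta\in\R^p$ is rotation
invariant with $\E\|\zeta\|^2<\infty$, then
\[
\E\log\det\big((W+x\zeta^\top)(W+x\zeta^\top)^\top\big)\ge\log\det(WW^\top).
\]
\end{lemma}

\begin{proof}
We may assume that $W$ has rank $k$. After an orthogonal change of basis in $\R^k$,
only the first row of $W$ is perturbed. The determinant is the Gram determinant of
the other rows, multiplied by the squared length of the projection of the first row
onto their orthogonal complement. This complement has dimension $p-k+1\ge2$. Choose
a plane in it that contains the projection $z_0$ of the unperturbed row, and identify
the plane with $\mathbb C$. The perturbed length is at least $|z_0+z|$, where $z$, the
component of the perturbation in this plane, is rotation invariant. By Jensen's
formula,
\[
\frac1{2\pi}\int_0^{2\pi}\log|z_0+re^{\mathrm i\phi}|\,d\phi
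=\log\max(|z_0|,r)\ge\log|z_0|\qquad(r\ge0).\qedhere
\]
\end{proof}

After the $\zeta_i$ are removed, the update acts on $M$ by left multiplication. We
now bound the determinant of that factor.

\begin{lemma}\label{lem:mult}
Let $J$ be a subset of the cohort, and let the columns of $Q$ be orthonormal
eigenvectors of $S$. Then $N=h\sum_{i\in J}Q^\top D^\top g_iw_i^{*\top}Q$ satisfies
$\tr\E N\ge0$ and
\[
\E\log|\det(I+N)|\ge\tfrac34\tr\E N-\tfrac1{10}\vartheta V .
\]
\end{lemma}

\begin{proof}
Let $\omega=\max_{i\in J}\|v_i\|\le1$. If $J$ is empty or $\omega=0$, then $N=0$, so
assume otherwise. We have $\bar N:=\E N=\vartheta RH'$, where
\[
0\preceq R=Q^\top(I-S)Q\preceq I,\qquad
0\preceq H'=h\sum_{i\in J}Q^\top w_i^*w_i^{*\top}Q\preceq I/4 .
\]
Hence $\bar N$ has nonnegative eigenvalues, $\|\bar N\|\le1/4$ and
$\|\bar N\|_F^2\le\frac14\tr\bar N$. By \eqref{eq:moments},
$\E\|N-\bar N\|_F^2\le2(kh/m)\vartheta V\le2c\vartheta V$.

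Let $\mathcal B=\{\|N-\bar N\|>1/4\}$. Outside $\mathcal B$ we apply
\eqref{eq:logdet}. On $\mathcal B$ we use the bound $\tr N-\|N\|_F^2\le k/4$, which
always holds. This gives
\begin{equation}\label{eq:bad}
\E\log|\det(I+N)|\ge\tfrac34\tr\bar N-2c\vartheta V
-\E\Big[1_{\mathcal B}\big(k/4+\log_-|\det(I+N)|\big)\Big].
\end{equation}
The determinant is a polynomial of degree at most $2k$ in the $z_{ij}$. It is affine
in each of the independent vectors $g_i$, so its mean is $\det(I+\bar N)\ge1$. Its
$L^2$ norm is therefore at least $1$. By \eqref{eq:CW} and Cauchy--Schwarz, the last
expectation in \eqref{eq:bad} is at most $Ck^{3/2}\Prob(\mathcal B)^{1/2}$.

Put $\xi=m/(h\omega)$. For unit $y,z$, the variable $y^\top(N-\bar N)z$ is a sum of
independent centered terms indexed by $i\in J$ and $j\le\ell$, with $\psi_1$ norms at
most $C|\langle w_i^*,Qz\rangle|/\xi$. The largest norm is at most $C/\xi$. The sum
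of their squares is at most $C^2\ell/(4h\xi^2)\le C^2/\xi$. Bernstein's inequality
and two nets give $\Prob(\mathcal B)\le2\cdot81^ke^{-c_2\xi}$. Finally,
\[
\xi\ge m/h\ge k/c,\qquad
\vartheta V\ge\vartheta h\omega^2=\ell\,(m/h)\,\xi^{-2}\ge\xi^{-2}.
\]
For small enough $c$ it follows that
$Ck^{3/2}\Prob(\mathcal B)^{1/2}\le\xi^{-2}/20\le\vartheta V/20$. Substitute this in
\eqref{eq:bad}.
\end{proof}

\subsection{Main Results}

Each theorem rests on a descent lemma. For sub-gaussian designs we must also show
that the least eigenvalue of $S$ falls by much less than $\Phi$ does. Fix
$\varepsilon=1/100$.

\begin{lemma}\label{lem:descent1}
Let $p=k$ and $h\le cm/(d+u)$. Suppose that $S\succeq\mu I$ with $0<\mu\le1/3$, and
that $\beta^2(1+V)\le\varepsilon^2\mu$. On the event of Lemma~\ref{lem:conc},
\[
\Phi_+\le\Phi-V,\qquad S_+\succeq(\mu-48\beta^2V)I .
\]
\end{lemma}

\begin{proof}
Since $C_1k/m\le\beta^2$ and $c$ is small, the right sides of \eqref{eq:c2} and
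\eqref{eq:c3} are at most $\varepsilon^2$ and $\varepsilon^2V$. Put
$\hat\zeta_i=M^{-\top}\zeta_i$ and $\delta^2=\beta^2V/\mu$. Then
$h\sum_i\|\hat\zeta_i\|^2\le\delta^2$ and $\delta\le\varepsilon\min(1,\sqrt V)$. Write
\[
\Gamma:=\Delta M^{-1}=DH+\Gamma_1+\Gamma_2,\qquad
\Gamma_1=h\sum_if_iw_i^{*\top},\qquad\Gamma_2=h\sum_ig_i\hat\zeta_i^\top .
\]
The matrix with columns $\sqrt h\,f_i$ has norm at most $\varepsilon$. The one with
columns $\sqrt h\,g_i$ has norm at most $\frac12+\varepsilon\le1$. Therefore
$\|\Gamma_1z\|\le\varepsilon\|H^{1/2}z\|$ for all $z$, and $\|\Gamma_2\|_F\le\delta$.
It follows that
\[
\|\Gamma\|\le1/2,\qquad\|\Gamma\|_F\le(\tfrac12+2\varepsilon)\sqrt V .
\]
Let $N=D^\top\Gamma$, so that $\bar M=(I+N)M$ and $\|N\|\le1/2$.

\emph{The potential.} By \eqref{eq:c1},
$|\langle v_i,f_i\rangle|\le\varepsilon\|v_i\|^2$ and $\|D^\top g_i\|\le2\|v_i\|$.
Hence
\[
\tr N=V+h\sum_i\langle v_i,f_i\rangle+h\sum_i\langle D^\top g_i,\hat\zeta_i\rangle
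\ge(1-3\varepsilon)V .
\]
Both $\|N\|_F$ and $\|\Delta\|_F$ are at most $\|\Gamma\|_F$. So \eqref{eq:Phi+} and
\eqref{eq:logdet} give
\[
\Phi_+-\Phi\le-2(1-3\varepsilon)V+3(\tfrac12+2\varepsilon)^2V\le-V .
\]

\emph{The least eigenvalue.} By \eqref{eq:S+},
\begin{equation}\label{eq:Sinv}
S_+^{-1}=(I+N)^{-\top}\big(S^{-1}+\Gamma^\top\Gamma\big)(I+N)^{-1}.
\end{equation}
Fix a unit vector $z$, and put $x=\|H^{1/2}z\|$ and $y=\|(S-\mu I)z\|$. Since
$\mu I\preceq S\preceq I$, we have $1-\mu z^\top S^{-1}z\ge y^2$. Writing
$I-S=(1-\mu)I-(S-\mu I)$ gives
\[
\langle Dz,DHz\rangle\ge(1-\mu)x^2-\tfrac12xy,\qquad
\Big(h\sum_i\langle Dz,v_i\rangle^2\Big)^{1/2}=\|H^{1/2}(I-S)z\|\le x+\tfrac12y .
\]
As $Dz\in U$, \eqref{eq:c1} also gives $h\sum_i\langle Dz,f_i\rangle^2\le\delta^2$. By
Cauchy--Schwarz,
\[
|\langle Dz,\Gamma_1z\rangle|\le\delta x,\qquad
|\langle Dz,\Gamma_2z\rangle|\le\delta(x+\tfrac12y+\delta).
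\]
Moreover $\|\Gamma z\|^2\le((\frac12+\varepsilon)x+\delta)^2\le x^2+2\delta^2$. Using
$\|(I+N)z\|^2\ge1+2\langle Dz,\Gamma z\rangle$ and $\mu\le1/3$, we obtain
\begin{align*}
\|(I+N)z\|^2-\mu z^\top(S^{-1}+\Gamma^\top\Gamma)z
&\ge y^2+(2-3\mu)x^2-xy-4\delta x-\delta y-3\delta^2\\
&\ge\tfrac12x^2+\tfrac12y^2-4\delta x-\delta y-3\delta^2\ \ge\ -12\delta^2 .
\end{align*}
Because $\|(I+N)z\|^2\ge1/4$, this shows that
$\mu(S^{-1}+\Gamma^\top\Gamma)\preceq(1+48\delta^2)(I+N)^\top(I+N)$. By
\eqref{eq:Sinv}, $S_+\succeq\mu(1+48\delta^2)^{-1}I\succeq(\mu-48\beta^2V)I$.
\end{proof}

For Gaussian designs, descent holds in expectation at every point with finite
potential. In the next two proofs all logarithms have integrable positive part, so
their expectations are well defined.

\begin{lemma}\label{lem:descent2}
Under the hypotheses of Theorem~\ref{thm:gauss}, $\E\Phi_+\le\Phi-\vartheta V$.
\end{lemma}

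\begin{proof}
We have $\bar M=M+h\sum_iD^\top g_i(a_i+\zeta_i)^\top$. By Lemma~\ref{lem:law}, the
vectors $g_1,\zeta_1,\dots,g_s,\zeta_s$ are mutually independent. Apply
Lemma~\ref{lem:subharm} to each $\zeta_i$ in turn. It shows that replacing all of them
by zero does not increase $\E\log\det(\bar M\bar M^\top)$. The resulting matrix is
$(I+N)M$, where $N=h\sum_iD^\top g_iw_i^{*\top}$ and $\tr\E N=\vartheta V$. Apply
Lemma~\ref{lem:mult} with the whole cohort and a full eigenbasis. Together with
\eqref{eq:Phi+} and \eqref{eq:moments}, it gives
$\E\Phi_+\le\Phi-2(\frac34-\frac1{10})\vartheta V+\frac3{10}\vartheta V
=\Phi-\vartheta V$.
\end{proof}

A tiny eigenvalue of $S$ contributes a large amount to $\Phi$ but only a bounded
amount to $V$. The next lemma shows that such eigenvalues do not persist.

\begin{lemma}\label{lem:escape}
Assume the hypotheses of Theorem~\ref{thm:gauss}(b), and let
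$\mathcal L=C_2\log(ms/(\eta\lambda))$ for a large absolute constant $C_2$. Suppose
that $\mu_j\le1/2$ and that at least $j$ clients in the cohort have
$\|v_i\|^2\ge\lambda/4$. Then
\[
\E\Phi_+\le\Phi+\tfrac12\vartheta V-\sum_{l\le j}\big(\log(1/\mu_l)-\mathcal L\big).
\]
\end{lemma}

\begin{proof}
Number these clients $1,\dots,j$. Take a singular value decomposition
$M=Q\diag(\sqrt{\mu_1},\dots,\sqrt{\mu_k})O^\top$ with $O\in\R^{p\times k}$. Let
$Q_l$ and $O_l$ be obtained by deleting the first $l$ columns of $Q$ and $O$. For
$0\le l\le j$, define
\[
M_l=M+h\sum_{l<i\le j}D^\top g_iw_i^\top+h\sum_{i>j}D^\top g_ia_i^\top,\qquad
F_l=\det(Q_l^\top M_lO_l),
\]
where an empty determinant is $1$. Apply Lemma~\ref{lem:subharm} to the clients
$i>j$, and then use $OO^\top\preceq I_p$. This gives
\begin{equation}\label{eq:F0}
\E\log\det(\bar M\bar M^\top)\ge\E\log\det(M_0M_0^\top)\ge\E\log F_0^2 .
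\end{equation}

We claim that $\E\log F_{l-1}^2\ge\E\log F_l^2-\mathcal L$ for $1\le l\le j$.
Condition on the batches of all clients other than $l$, and on $A_l=X_lB$. Denote this
conditional expectation by $\E'$. With $R=Q_{l-1}^\top M_lO_{l-1}$, the formula for a
rank-one update of a determinant gives
\[
F_{l-1}=\det R+g_l^\top\Omega w_l,\qquad
\Omega=hDQ_{l-1}\adj(R)^\top O_{l-1}^\top .
\]
The top left entry of $\adj(R)$ is $F_l$. The columns of $DQ_{l-1}$ are orthogonal,
and the first has squared norm $1-\mu_l\ge1/2$. Hence
$\|\Omega\|_F^2\ge h^2F_l^2/2$. Since $P\Omega=\Omega$, Lemma~\ref{lem:law} yields
\[
\E'F_{l-1}^2\ge\frac{\ell\|v_l\|^2}{m^2}\,\E'\|\Omega w_l\|^2
\ge\frac{\|v_l\|^4\|\Omega\|_F^2}{m^2\|A_l\|^2}
\ge\frac{(h\lambda)^2F_l^2}{32m^2\|A_l\|^2}.
\]
Conditionally, $F_{l-1}$ is a polynomial of degree at most $3$ in Gaussian variables.
So \eqref{eq:CW} gives $\E'\log F_{l-1}^2\ge\log\E'F_{l-1}^2-C$. The claim follows,
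because $\E\log\|A_l\|^2\le\log(mp)$ and $h\lambda=\eta\lambda/s\le1/4$.

Finally, $Q_j^\top M_jO_j=(I+N)\diag(\sqrt{\mu_{j+1}},\dots,\sqrt{\mu_k})$, where $N$
is the matrix of Lemma~\ref{lem:mult} for $J=\{i>j\}$ and $Q_j$. Therefore
$\E\log F_j^2\ge\sum_{l>j}\log\mu_l-\vartheta V/5$. Combine this with the claim,
\eqref{eq:F0}, \eqref{eq:Phi+} and \eqref{eq:moments}.
\end{proof}

One more lemma converts descent into a rate.

\begin{lemma}\label{lem:rate}
Let $Y_t\ge0$ be adapted to $(\F_t)$, with $\E Y_0\le y$. Let $a\in(0,1]$ and
$b\ge1$. Suppose that $\E[Y_{t+1}\mid\F_t]\le(1-a/b)Y_t$ always, and that
$\E[Y_{t+1}\mid\F_t]\le(1-a/2)Y_t$ when $Y_t\le1$. Put
$t_0=\lceil\frac ba\log\frac{1+y}\rho\rceil$. With probability at least $1-\rho$, we
have $Y_t\le(1-a/2)^{t-t_0}$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
The first hypothesis gives $\E Y_{t_0}\le\rho$. Stop the process
$(1-a/2)^{-(t-t_0)}Y_t$, $t\ge t_0$, when it first exceeds $1$. Before that time
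$Y_t\le1$, so the stopped process is a nonnegative supermartingale. By the maximal
inequality, it exceeds $1$ with probability at most $\rho$.
\end{proof}

Under Assumption~\ref{as:div}, inequality \eqref{eq:log} gives
\begin{equation}\label{eq:div}
\E[L_t\mid\F_t]\ge\lambda\tr(I-S)\ge\frac{\lambda\Phi_t}{1+\log(1/\mu_1)} .
\end{equation}
The right side is at least $\lambda\Phi_t/2$ when $\Phi_t\le1$, since
$\log(1/\mu_1)\le\Phi_t$.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Choose $C$ in \eqref{eq:cond1} so that $\beta^2(1+\Phi_0)\le\varepsilon^2E_0/4$. Let
$\mathcal G_t\in\F_t$ be the event that \eqref{eq:c1}--\eqref{eq:c3} hold in rounds
$0,\dots,t-1$. Then $\Prob(\mathcal G_T)\ge1-4Tse^{-u}$. We show by induction that on
$\mathcal G_t$,
\[
\Phi_t\le\Phi_0,\qquad S_t\succeq\mu^{(t)}I,\qquad\text{where }
\mu^{(t)}:=E_0/3-48\beta^2(\Phi_0-\Phi_t).
\]
This holds for $t=0$, since $E_0$ is the least eigenvalue of $S_0$. If it holds for
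$t$, then $E_0/4\le\mu^{(t)}\le1/3$ and $V\le\Phi_0$. So Lemma~\ref{lem:descent1}
applies on $\mathcal G_{t+1}$. It gives $\eta L_t=V\le\Phi_t-\Phi_{t+1}$, and hence
the statement for $t+1$. This proves (a).

For (b), let $Y_t=\Phi_t$ on $\mathcal G_t$ and $Y_t=0$ otherwise. On $\mathcal G_t$
we have $Y_{t+1}\le\Phi_t-\eta L_t$, because the right side is nonnegative. We also
have $1+\log(1/\mu_1)\le\log(11/E_0)$ there. By \eqref{eq:div},
Lemma~\ref{lem:rate} applies with $a=\eta\lambda$ and $b=\log(11/E_0)$. Now use
$\dist^2(B^t,B^*)\le\Phi_t$. If $\Sigma^t\succeq\lambda I$ always holds, then
\eqref{eq:div} holds without the expectation. Both contractions then hold pathwise on
$\mathcal G_T$, and the choice $\rho=1$ already gives $\Phi_{t_0}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:descent2} and induction, each $\Phi_t$ is integrable and
$\E\Phi_{t+1}\le\E\Phi_t-\gamma\E L_t$. Summing over $t$ proves (a).

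For (b), fix $\F_t$. Let $\nu$ be the number of indices $l$ with
$\log(1/\mu_l)>2\mathcal L$, and put $\Xi=\sum_{l\le\nu}\log(1/\mu_l)$. We claim that
\begin{equation}\label{eq:drift}
\E[\Phi_{t+1}\mid\F_t]\le\Phi_t-\tfrac14\gamma\lambda\big(\tr(I-S)+\Xi\big).
\end{equation}
For $\nu=0$ this follows from Lemma~\ref{lem:descent2} and \eqref{eq:div}. Otherwise,
let $\Pi$ project onto the eigenvectors of $\mu_1,\dots,\mu_\nu$, and set
\[
J=\{i\in\I^t:\|\Pi w_i^*\|^2\ge\lambda/2\},\qquad j=\min(|J|,\nu).
\]
As $\mu_\nu\le1/2$, every $i\in J$ has $\|v_i\|^2\ge\lambda/4$. The clients in $J$
contribute to $\Pi H\Pi$ a matrix of rank at most $j$ and norm at most $1/4$. Hence
$\tr(\Pi H)\le j/4+\eta\lambda/2$. The conditional mean of $\tr(\Pi H)$ is at least
$\eta\lambda\nu$, so $\E[j\mid\F_t]\ge2\eta\lambda\nu$. By the ordering of the
eigenvalues, $\sum_{l\le j}(\log(1/\mu_l)-\mathcal L)\ge j\Xi/(2\nu)$. Averaging the
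bounds of Lemmas~\ref{lem:descent2} and~\ref{lem:escape} gives
\[
\E[\Phi_{t+1}\mid\F_t,\I^t]\le\Phi_t-\tfrac14\gamma L_t-\frac j{4\nu}\,\Xi .
\]
For $j=0$ this holds by Lemma~\ref{lem:descent2} alone. Taking the expectation over
the cohort and using $\gamma\le\eta$ proves \eqref{eq:drift}.

By \eqref{eq:log}, $\Phi_t\le\Xi+(1+2\mathcal L)\tr(I-S)$. So \eqref{eq:drift} gives
$\E[\Phi_{t+1}\mid\F_t]\le(1-\frac{\gamma\lambda}{12\mathcal L})\Phi_t$. When
$\Phi_t\le1$, Lemma~\ref{lem:descent2} and \eqref{eq:div} give the factor
$1-\gamma\lambda/2$. Apply Lemma~\ref{lem:rate} with $Y_t=\Phi_t$, $a=\gamma\lambda$
and $b=12\mathcal L$. The bound on $\bar\Phi$ is proved next.
\end{proof}

\subsection{Initialization}

Let $B^0$ be uniformly random. Let $Z\in\R^{d\times k}$ be a standard Gaussian
matrix, and let $Z_1$ consist of its first $p$ rows. By rotation invariance,
$\det S_0$ has the law of $\det(Z_1^\top Z_1)/\det(Z^\top Z)$. Hadamard's and Jensen's
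inequalities give $\E\log\det(Z^\top Z)\le k\log d$. By Gram--Schmidt,
$\det(Z_1^\top Z_1)$ is a product of variables $\chi^2_{p-j+1}$ for $j=1,\dots,k$. The
digamma function satisfies $\psi(x)\ge\log(x-\frac12)$ for $x>\frac12$, so
$\E\log\chi_q^2=\log2+\psi(q/2)\ge\log(q-1)$. For $p\ge k+1$ we conclude that
\[
\E\Phi_0\le k\log d-\log k!\le k\log(ed/k).
\]

\subsection{Lower Bounds}\label{app:lb}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
We return to the normalization of Assumption~\ref{as:norm}. Say that a client has
type $j$ if its regressor is $\sqrt k\,b_j$, where $b_j$ is column $j$ of $B^*$. Every
client will have a type, and the schedule will be independent of $B^*$ and of the
data. Let $N_j$ be the number of samples of type $j$ seen before round $t$. Put
$d'=d-k+1$, so that $d'\ge4d/5\ge4p$.

Condition on the other columns, the schedule, the covariates and the randomness of the
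method. Then $b_j$ is uniform on the unit sphere of a $d'$-dimensional space. The
labels reveal only its projection onto a subspace of dimension $q\le N_j$. Given this
projection, the remainder of $b_j$ has a uniformly random direction in dimension
$d'-q$, and its squared norm has mean $(d'-q)/d'$. A $p$-dimensional subspace chosen
from the data captures on average at most a fraction $p/(d'-q)$ of this squared norm.
The cross term with the revealed projection has mean zero. Therefore
\begin{equation}\label{eq:lb}
\E\|(I-B^tB^{t\top})b_j\|^2\ge1-\frac{p+\E N_j}{d'}\ge\frac14
\qquad\text{if }\E N_j\le d'/2 .
\end{equation}

For (a), visit a client of each type $\lceil d'/(2m)\rceil$ times. Before each visit
$N_j<d'/2$, so that round has $\E L_t\ge k/4$. The sum is at least
$k^2d'/(8m)\ge k^2d/(10m)$.

For (b), we use a rare direction, as in Example 1 of \citet{cai2026}. Give type $k$ to
exactly $n_0$ clients, and each other type to at least $n_0$ clients. Then
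$\E[\Sigma^t\mid\F_t]\succeq\lambda I_k$. After $T$ rounds,
$\E N_k=Tsm\lambda/k\le2d/5\le d'/2$. Apply \eqref{eq:lb} with $j=k$.
\end{proof}

\subsection{Proof Challenges}

Two difficulties separate this analysis from a round-by-round contraction argument.

\emph{(i) The largest angle need not decrease.} A small cohort may carry no signal in
the worst direction and still add error there. For non-Gaussian data this error can be
biased, because the head and the gradient share a batch. Lemma~\ref{lem:descent1}
charges the loss in the least eigenvalue of $S$ to the decrease of $\Phi$. The loss
over the whole run is then at most $48\beta^2\Phi_0$, with no reference to diversity.
This is why $\kappa$ leaves the batch size.

\emph{(ii) The overlap may be nearly singular.} A Taylor expansion of $\Phi_+$
multiplies the error of the head by the inverse overlap, which is large at a random
start. Lemma~\ref{lem:subharm} avoids this expansion. It needs $p\ge k+1$ because
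$\log|z|$ is subharmonic in the plane but is not convex on the line.

\end{document}
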